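# The Security Rate of Lossy Communication over a Memoryless Wiretap Channel Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security rate of a cipher, or its distortion-based equivocation, is the rate of extra information that a wiretapper needs to reconstruct the source within a given distortion. We show that, for lossy communication over a discrete memoryless wiretap channel, its maximum cannot be computed from a description of the system. From any Turing machine we construct a system with rational data, bounded distortion measures, and finite alphabets that depend on the machine. If the machine halts, a keyless code meets the receiver's distortion constraint and leaves the wiretapper's rate-distortion function unchanged, so the security rate is as large as it can be. If the machine does not halt, every keyless code meeting that constraint has security rate zero. The gap can be made arbitrarily large, so uncomputability persists at every fixed key rate. Consequently the problem has no finite-letter characterization with computably bounded auxiliary alphabets. The same holds for list secrecy and, without a key, for Yamamoto's distortion criterion. The reduction starts from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

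## I. Introduction

In Shannon's cipher system [1], a sender A describes a source to a receiver B while a wiretapper Eve listens. A and B draw their advantage from a shared key or, following Wyner [2] and Csiszár and Körner [3], from the noise of the channel. When this advantage is too small for perfect secrecy, the usual measure of what remains hidden is the equivocation.

Equivocation does not say how well Eve can approximate the source. Yamamoto [4] therefore measured secrecy by the distortion of her best estimate. Any positive key rate pushes that distortion to its maximum [5], and so does a positive secrecy capacity [6]. Schieler and Cuff [7] obtained a more robust criterion by giving Eve a list of estimates or, equivalently, a rate-limited henchman who sees the source. Yu, Li and Li [8] let the henchman code across many blocks and called the rate he needs the *security rate*. They identified it with a conditional rate-distortion function, the *distortion-based equivocation*, and maximized it for lossless communication over a noiseless channel.

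The same authors then took up noisy wiretap channels [9]. They found the list-secrecy region when communication is lossless and when the channel is degraded. For lossy communication over a general channel they gave inner and outer bounds and showed that separate source and channel coding can be suboptimal. The general region was left undetermined.

In this paper we show that no algorithm determines it, for the security rate or for lists. It is undecidable even whether a keyless system can be made perfectly secure, in the sense of these measures, or is broken under every code. In our systems Eve's channel is less noisy than B's, the next class beyond degraded channels, and ordinary equivocation has an elementary formula there. The secrecy capacity is zero, so Yamamoto's keyless problem is nontrivial, and we show that it is uncomputable too.

Undecidability is known for channels with memory [10], where it has been used to exclude finite-letter formulas [11], and for network coding [12]. It has recently been obtained for several memoryless networks; see [13] and the work on relay and interference channels discussed there. We start from the permutation tests of Bowen, Chapman, Lubotzky and Vidick [14], [15], which build on MIP\* = RE [16].

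The work closest to ours in method is Xiao's proof that quantum capacity is uncomputable [17]. It uses the same tests, lets the positions of a block serve as the permuted points, and recovers permutations from nearly optimal inputs. That construction uses noncommuting channel outputs. Our system is classical, with one sender, one receiver and one wiretapper, and the permutations are forced by the conflict between two distortion measures.

The mechanism is as follows. B's channel almost always erases, and his distortion constraint is close to the Shannon limit. Anything that he decodes for a substantial share of the erasure patterns can also be estimated by Eve. We prove that the only alternative is essentially uncoded transmission, with different parts of the source symbols rearranged by different permutations. Eve's channel is designed to leak exactly when these permutations fail a given test.

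## II. Problem Formulation and Preliminaries

Logarithms are to base 2, and $h$ is the binary entropy function. Distortions of sequences are averages over letters.

### *Secrecy over a wiretap channel*

**Definition 1.** A *system* consists of a source distribution $P_S$, a channel $P_{YZ|X}$, and nonnegative distortion measures $d_B(s,\hat s)$ and $d_E(s,v)$. All alphabets are finite and all entries are rational. The source and the channel are memoryless, with one channel use per source symbol.

An $(n,R_K)$ *code* consists of a stochastic encoder $P_{X^n|S^nK}$ and a decoder $\hat s^n(Y^n,K)$. The key $K$ is independent of $S^n$ and uniform on at most $2^{nR_K}$ values. The code is *keyless* if $K$ is constant. Eve knows the code and observes $Z^n$.

**Definition 2.** The *distortion-based equivocation* of a code is
$$R_{DE}(D)=\min_{P_{V^n|S^nZ^n}:\ \mathbb E d_E(S^n,V^n)\le D}\ \frac1n I(S^n;V^n|Z^n).$$
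The *maximum security rate* is
$$R^*(R_K,D_B,D_E)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup R_{DE}(D_E),$$
where the supremum is over $(n,R_K+\delta)$ codes with $\mathbb E d_B\le D_B+\delta$.

This is the quantity of [8], with $Z^n$ in place of the public message. Let $R_S(D)$ be the rate-distortion function of the source under $d_E$. Since Eve may ignore $Z^n$, always $R_{DE}(D)\le R_S(D)$.

We treat two related quantities at the same time.

- **List secrecy [7], [9].** A tuple $(R_K,R_L,D_B,D_E)$ is achievable if some sequence of $(n,R_K)$ codes has the following two properties for every $\delta>0$. First, $\mathbb P[d_B\le D_B+\delta]\to1$. Second, for all lists $\mathcal L(Z^n)$ of asymptotic rate at most $R_L$, we have $\mathbb P[\min_{v^n\in\mathcal L}d_E(S^n,v^n)\ge D_E-\delta]\to1$. Let $R_L^*(R_K,D_B,D_E)$ be the supremum of $R_L$ in the closure of the achievable set.
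- **Yamamoto's criterion [4].** Define $D^*(D_B)$ as in Definition 2, using keyless codes and replacing $R_{DE}(D_E)$ by $\min_{v^n(\cdot)}\mathbb E d_E(S^n,v^n(Z^n))$.

Eve's channel is *less noisy* than B's if $I(U;Z)\ge I(U;Y)$ for every Markov chain $U\to X\to(Y,Z)$.

### *Permutation tests*

An *action* is a tuple $(\sigma_1,\dots,\sigma_k)$ of permutations of a nonempty finite set, with $k\ge1$. A word $w$ in the $\sigma_j^{\pm1}$ acts with its rightmost letter first.

A *pattern* is a nonempty finite list of conditions on a point $i$, each of the form $wi=i$ or $wi\ne i$. A *test* is a finite list of patterns. A point is *rejected* if it satisfies all the conditions of some pattern. We take all words to be nonempty, writing the identity as $\sigma_1\sigma_1^{-1}$.

**Proposition 1** ([14, Theorems 7.3 and 7.4], [15, Theorem 2.31]). *An algorithm maps each Turing machine $\mathcal M$ to a test and a rational $\beta>0$ with the following properties. If $\mathcal M$ halts, some action has no rejected point. Otherwise, in every action at least a fraction $\beta$ of the points are rejected.*

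See [17, Proposition 2] for the combined statement. The tests in those papers draw a random challenge, which is a Boolean function of which listed words fix the point. To obtain the form above, take as patterns all truth assignments that fail some challenge of positive probability.

## III. Main Results

**Theorem 1.** *There is an algorithm that takes a Turing machine $\mathcal M$ and an integer $N\ge1$, and outputs a system and rationals $D_B$, $\gamma>0$ and $D_E=\frac12-\gamma$. Eve's channel is less noisy than B's, some keyless code of length one has $\mathbb Ed_B\le D_B$, and*
$$\min_v\mathbb E d_E(S,v)=\tfrac12,\qquad R_S(D_E)\ge N.$$
*Moreover, the following hold.*

*(a) If $\mathcal M$ halts, there is a keyless code with $\mathbb E d_B\le D_B$ such that it and all its repetitions satisfy, for every $D\in[0,\frac12]$,*
$$R_{DE}(D)=R_S(D),\qquad \max_{z^n,v^n}\mathbb P\big[d_E(S^n,v^n)\le D\,\big|\,Z^n=z^n\big]\le2^{-nR_S(D)}.\tag{1}$$

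*(b) If $\mathcal M$ does not halt, then for every code with $\mathbb E d_B\le D_B+\gamma$, of any length and key rate, there is an estimate $V^n=v^n(Z^n,K)$ with $\mathbb E d_E(S^n,V^n)\le D_E-\gamma$.*

**Corollary 1.** *For these systems and distortion levels, and for every $R_K\ge0$,*
$$\begin{aligned}
\mathcal M\text{ halts}&\ \Longrightarrow\ R^*=R_L^*=R_S(D_E)\ge N,\quad D^*=\tfrac12;\\
\mathcal M\text{ does not halt}&\ \Longrightarrow\ R^*\le R_K,\quad R_L^*\le R_K,\quad D^*\le\tfrac12-2\gamma .
\end{aligned}$$

*Proof.* In case (a), repeat the code. The law of large numbers gives B's constraint in probability. By (1) and a union bound, every list of rate below $R_S(D_E)$ fails with probability tending to one. Also $R_L^*\le R_S(D_E)$ by the rate-distortion theorem. Since $R_{DE}(D)>0$ for all $D<\frac12$, no function of $Z^n$ has distortion below $\frac12$.

In case (b), $I(S^n;V^n|Z^n)\le H(K)$, which bounds $R^*$. The list $\{v^n(Z^n,\kappa):\kappa\text{ a key value}\}$ contains $V^n$. By Markov's inequality, $\mathbb P[d_E(S^n,V^n)\ge D_E-\gamma/2]$ is bounded away from one, which bounds $R_L^*$. The bound on $D^*$ is immediate. ∎

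**Corollary 2.** *Fix $R_K\ge0$. No algorithm approximates $R^*$ or $R_L^*$ within a fixed additive constant, even on systems where Eve's channel is less noisy. For $R_K=0$, no algorithm distinguishes the value $0$ from the value $R_S(D_E)>0$. No algorithm computes $D^*$ to arbitrary prescribed accuracy.*

*Proof.* With $N$ large enough, any such algorithm would decide the halting problem by Corollary 1. ∎

By a *finite-letter characterization* of a region we mean an algorithm that produces, from the system, a finite alphabet and finitely many non-strict inequalities. The inequalities compare computable continuous functions of a tuple and of a distribution on that alphabet. A tuple must lie in the region exactly when some distribution satisfies them. This covers the usual formulas built from mutual informations, Markov conditions and expected distortions, with any computable number of letters and computable cardinality bounds.

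**Corollary 3.** *None of the regions $\{R\le R^*\}$, $\{R\le R_L^*\}$ and $\{D\le D^*\}$ has a finite-letter characterization. Moreover, every computable upper bound on $R^*$ is at least the trivial bound $R_S(D_E)>0$ on some instance with $R_K=0$ and $R^*=0$.*

*Proof.* By compactness, a tuple outside a region with a finite-letter characterization can be certified to be outside by a sufficiently fine grid search. By Corollary 1, this would enumerate the non-halting machines, which is impossible. Likewise, the machines for which a computable upper bound falls below $R_S(D_E)$ form an enumerable set of non-halting machines. This set must omit some non-halting machine. ∎

Ordinary equivocation behaves differently. Let $R_B$ be the rate-distortion function under $d_B$. When Eve's channel is less noisy,
$$H(S^n|Z^n)\le H(K)+H(S^n|Z^n,K)\le H(K)+H(S^n|Y^n,K).$$
For feasible $D_B$, the maximum equivocation is therefore $H(S)-[R_B(D_B)-R_K]^+$, attained by separate coding and a one-time pad.

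## IV. Construction of the System

Fix the test and the number $\beta$ of Proposition 1. We first build a system with $R_S(D)=1-h(D)$, and enlarge it at the end of the section.

### *Source and channel input*

There are $k+1$ *ports* $j\in\{0,\dots,k\}$ and $r\ge4$ *wires* $u\in\mathbb Z_r$, where $r$ is the total number of wires used by the gadgets below. A *view* is a pair $e=(j,u)$. There are $m=(k+1)r$ views. Assign them the distinct *sizes* $|e|\in\{m,\dots,2m-1\}$, and let $\mu$ be the average size.

A source letter $s$ consists of independent fair bits:

- a bit $s[u]$ for each wire $u$;
- $|e|-2$ padding bits for each view $e$;
- one *hidden bit*.

A channel input $x\in\mathcal X$ consists of a bit $x[j,u]$ for each port and wire, and $|e|-2$ padding bits for each view. For $e=(j,u)$, put
$$s_e=(s[u],\,s[u+1],\,\text{padding of }e),\qquad x_e=(x[j,u],\,x[j,u+1],\,\text{padding of }e).$$

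Given permutations $\phi_0,\dots,\phi_k$ of $[n]$, the *permutation code* sends
$$X_{t,e}=S_{\phi_j(t),e}\qquad\text{for all }t\in[n]\text{ and }e=(j,u).\tag{2}$$
Thus port $j$ of channel use $t$ carries source letter $\phi_j(t)$. The action of this code is $\sigma_j=\phi_j\phi_0^{-1}$.

### *The receiver*

Let $\epsilon$ and $p$ be small rationals, and put $\eta=\epsilon^3$. A *look of density $\tau$* is the output of the following memoryless channel. With probability $1-\tau$ it gives an erasure $\bot$. Otherwise it gives $y=(e,a)$, with $a\in\{0,1\}^{|e|}$, drawn from
$$\nu(y|x)=\frac1m\Big[(1-\eta)\mathbf 1\{a=x_e\}+\eta2^{-|e|}\Big]\ \ge\ \frac{\eta}{m|\mathcal X|}.\tag{3}$$
B's output is a look of density $p$.

For each source letter, B either abstains or makes a *bet* $(e,a)$, which is *correct* if $s_e=a$. The *weight* of the bet is $|e|$. His gain $\pi_B$ is $|e|$ for a correct bet, $-1/\epsilon$ for a wrong bet, and $0$ for abstaining. Set
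$$d_B=2m-\pi_B,\qquad D_B=2m-p(\mu-\epsilon).$$

### *The wiretapper*

Eve's output is $Z=(Z',Z'')$, and $Y,Z',Z''$ are conditionally independent given $X$. The part $Z'$ is a copy of all bits of $X$, each flipped independently with probability $(1-\rho)/2$, where $\rho=1/(4mr)$.

The part $Z''$ collects the outputs of gadgets, which use disjoint sets of wires. All coins below are fair, are tossed independently at each channel use, and are included in $Z''$.

A *chain* for a word $w=w_\ell\cdots w_1$ uses wires $u_0,\dots,u_\ell$. For $l=1,\dots,\ell$ it outputs
$$x[0,u_{l-1}]\oplus x[j,u_l]\ \text{ if }w_l=\sigma_j,\qquad x[j,u_{l-1}]\oplus x[0,u_l]\ \text{ if }w_l=\sigma_j^{-1}.$$
Under a permutation code, adding one such output for each step of the walk from $i$ to $wi$ gives
$$S_i[u_0]\oplus S_{wi}[u_\ell].\tag{4}$$

There is one gadget for each condition of each pattern, and one for each port.

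1. The gadget for a condition $wi=i$ is a chain for $w$. Its *term* is $s[u_0]\oplus s[u_\ell]$.
2. The gadget for a condition $wi\ne i$ is a chain for $w$ with one more wire $u'$. It also outputs either $x[0,u_\ell]$ or $x[0,u']$, according to a coin. Its term is $s[u_0]\oplus s[u']$.
3. The gadget for port $j$ has two wires $u,u'$. It outputs either $x[j,u]$ or $x[j,u']$, according to a coin. Its term is $s[u]\oplus s[u']$.

Consider a permutation code. By (4), a gadget of the first kind reveals its term at letter $i$ if $wi=i$. If $wi\ne i$, a gadget of the second kind reveals its term at $i$ when two different coins show $S_{wi}[u_\ell]$ and $S_i[u']$. The third kind will detect a source letter that is sent twice through one port.

The *flags* are the following parities of $s$:

- for each pattern, the sum of the terms of its conditions;
- for each port, the term of its gadget;
- for each view, its first padding bit.

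Write $\chi_f(s)\in\{\pm1\}$ for flag $f$, and $\chi_0(s)\in\{\pm1\}$ for the hidden bit. Eve's reconstruction letter is a pair $(f,\zeta)$, where $f$ is a flag or $0$, and $\zeta\in\{\pm1\}$. Set $d_E=\frac12-\pi_E$, with gain
$$\pi_E(s,(0,\zeta))=\frac{\zeta\chi_0(s)}2,\qquad \pi_E(s,(f,\zeta))=\frac{2\zeta\chi_f(s)-1}8\quad(f\ne0).$$
A correct guess of a flag gains $\frac18$ and a wrong one loses $\frac38$. Eve can *abstain*, with expected gain zero, by guessing the hidden bit at random. Allowing her to randomize does not change her optimal distortion.

### *Parameters*

Put
$$\tau_0=\frac{\eta\,\rho^{2\log|\mathcal X|}}{m|\mathcal X|^2},\qquad L=\frac1{\epsilon^2\tau_0},\qquad \Delta=\frac L{\epsilon\eta},\qquad\gamma=\frac{\epsilon^2p^2}{4m}.$$

Throughout, constants in $O(\cdot)$ are computable from the test alone. They do not depend on $\epsilon$, $p$, $n$ or the code. We first choose $\epsilon$ small in terms of the test and $\beta$. This fixes $\tau_0$, $L$ and $\Delta$. We then choose $p$ small in terms of all these, with at least
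$$p\le\epsilon\tau_0,\qquad p\le\epsilon^2/\Delta,\qquad 2JLp\le\epsilon^9,\tag{5}$$
where $J=\sum_e2^{|e|}$ is the number of possible bets on a letter. The proofs impose finitely many further smallness conditions, each with a computable threshold. Hence $\epsilon$ and $p$ can be computed.

The following lemma lets Eve imitate a decision rule that uses a sparse look. It is proved in Appendix C.

**Lemma 1.** *Eve's channel is less noisy than B's, for any number of channel uses. Moreover, let $X^n$ have any distribution, and let $G$ be a look of density $\tau\le\tau_0$, conditionally independent of $Z^n$ given $X^n$. For a $\{0,1\}$-valued function $g(G,Z''^{\,n})$, put $q=\mathbb E[g|X^n,Z''^{\,n}]$ and $\hat q=\mathbb E[q|Z^n]$. Then*
$$\mathbb E(q-\hat q)^2\le\frac{\tau}{\tau_0}\,\mathbb Eq .$$

Sections V and VI prove all claims of Theorem 1 for this system, except that they give $R_S(D)=1-h(D)$ in place of $R_S(D_E)\ge N$. To finish, group $M$ source letters into one letter and $M$ channel uses into one use, averaging the distortions. A code for the grouped system is a code for the original one, and an $M$-fold repetition of an original code is a code for the grouped system. So (a) and (b) are preserved, while $R_S$ is multiplied by $M$. Choose $M$ with $M(1-h(D_E))\ge N$.

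## V. Converse of Theorem 1

Part (b) rests on the following statement, which is uniform in the blocklength.

**Theorem 2.** *Suppose that every action has at least a fraction $\beta$ of rejected points. If a keyless code gives B an expected gain of at least $p(\mu-3\epsilon)$ per letter, then Eve can obtain an expected gain of at least $\epsilon p$ per letter from $Z^n$ alone.*

We prove it in Appendix A.

Suppose that $\mathcal M$ does not halt, and take a code with $\mathbb Ed_B\le D_B+\gamma$. Since $\gamma\le\epsilon p$, B's expected gain is at least $p(\mu-2\epsilon)$. Each value of the key defines a keyless code, whose gain is at most $2m$. The keys for which that gain is at least $p(\mu-3\epsilon)$ therefore have probability at least $\epsilon p/(2m)$.

For these keys use the estimate of Theorem 2, and for the others abstain. The expected gain is at least $\epsilon^2p^2/(2m)=2\gamma$. Hence $\mathbb Ed_E\le\frac12-2\gamma=D_E-\gamma$, which is (b). ∎

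## VI. Achievability of Theorem 1

*Decoding at the receiver.* Consider any permutation code. Letter $i$ is carried by at most $k+1$ channel uses. Suppose that exactly one of them is unerased, and that its output $(e,a)$ belongs to a port carrying $i$. Then B bets $(e,a)$ on letter $i$. Otherwise he abstains.

Each view is used for a bet on $i$ with probability between $(1-kp)p/m$ and $p/m$, and the bet is wrong with probability at most $\eta$. Since $p\le\epsilon^2$, for small $\epsilon$ the expected gain is at least
$$p\mu(1-kp)(1-\eta)-p\eta/\epsilon\ \ge\ p(\mu-\epsilon).$$
So every permutation code, including the one of length one, has $\mathbb Ed_B\le D_B$.

*Encoding at the sender.* Suppose that $\mathcal M$ halts. Take an action on $[n]$ with no rejected point, and use (2) with $\phi_0=\mathrm{id}$ and $\phi_j=\sigma_j$. A repetition of this code is the code of a disjoint union of copies of the action, so what follows covers repetitions too.

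*The wiretapper's posterior.* Partition the bits of $S^n$ into *clusters*. For each chain and each starting point $i$, the bits
$$S_i[u_0],\ S_{w_1i}[u_1],\ \dots,\ S_{wi}[u_\ell]$$
form a cluster. Every other bit is a cluster by itself. Given the coins, each bit that Eve sees depends on one cluster and on independent noise. The clusters are therefore independent given $Z^n=z^n$. The hidden bits remain uniform. Each cluster enters the flags of at most two letters, because terms use only the ends of chains.

We claim that every flag of every letter $i$ is uniform given $Z''^{\,n}$. This is clear for padding flags. For a port flag, exactly one of its two bits is revealed. For a pattern flag, some condition of the pattern fails at $i$. The gadgets are independent, so it suffices to show that the term of this condition is uniform.

- Suppose that the condition is $wi=i$, but $wi\ne i$. Then $S_i[u_0]$ and $S_i[u_\ell]$ lie in different clusters. Each of these is known only up to complementing all its bits.
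- Suppose that the condition is $wi\ne i$, but $wi=i$. Then a single coin decides whether Eve sees $S_i[u']$ or a bit of the cluster of $S_i[u_0]$. The other remains uniform.

This proves the claim.

A flag involves at most $r$ clusters of at most $r$ bits, and each bit is sent at most $k+1$ times. So at most $mr$ bits of $Z'^{\,n}$ concern these clusters. Their likelihood varies by a factor of at most $\big(\frac{1+\rho}{1-\rho}\big)^{mr}<3$. Hence
$$\big|\mathbb E[\chi_f(S_i)\,|\,Z^n=z^n]\big|\le\tfrac12 .\tag{6}$$

*The security rate.* Fix $z^n$, $v^n$ and $\theta\ge0$, and put $\xi_i=\exp(2\theta\,\pi_E(S_i,v_i))$. If $v_i$ guesses the hidden bit, then given $z^n$ the variable $\xi_i$ is independent of the other factors and has mean $\cosh\theta$. If $v_i$ guesses a flag, then (6) gives
$$\mathbb E[\xi_i^2|z^n]\le e^{-\theta/2}\big(\cosh\theta+\tfrac12\sinh\theta\big)\le\cosh\theta\le\cosh^2\theta .$$

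Finner's inequality [18] states that $\mathbb E\prod_i\xi_i\le\prod_i(\mathbb E\xi_i^2)^{1/2}$ for nonnegative functions of independent variables, provided that each variable enters at most two of the functions. Applying it to the flag guesses, with the clusters as variables, we get
$$\mathbb E\Big[\exp\Big(2\theta n\big(\tfrac12-d_E(S^n,v^n)\big)\Big)\,\Big|\,z^n\Big]\le\cosh^n\theta.\tag{7}$$

For $D\in[0,\frac12]$,
$$\sup_{\theta\ge0}\{\theta(1-2D)-\ln\cosh\theta\}=(1-h(D))\ln2 .$$
Chernoff's bound and (7) show that the probability in (1) is at most $2^{-n(1-h(D))}$. Next apply the Donsker–Varadhan inequality to $P_{S^nV^n|z^n}$ and $P_{S^n|z^n}P_{V^n|z^n}$, and average over $z^n$. With (7), this gives $R_{DE}(D)\ge1-h(D)$.

Without any observation all flags are unbiased, so the same calculation gives $R_S(D)\ge1-h(D)$, whether or not $\mathcal M$ halts. Describing the hidden bit alone gives $R_{DE}(D)\le R_S(D)\le1-h(D)$. This proves (a). ∎

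## VII. Conclusion

For lossy communication over a general discrete memoryless wiretap channel, the maximum security rate, the maximum list rate and Yamamoto's keyless distortion are uncomputable. The single-letter results of [7]–[9] therefore have no extension to all systems in the sense of Corollary 3, even when Eve's channel is less noisy than B's. Our alphabets grow with the Turing machine, and our distortion measures are designed for the reduction. The result does not exclude formulas for fixed alphabets or for particular distortion measures.

## Appendix A. Proof of Theorem 2

For a function $g$ of independent variables, let $g=\sum_Tg_T$ be its orthogonal (Efron–Stein) decomposition. Here $g_T$ depends only on the variables in $T$ and has mean zero in each of them. Write
$$\|g^{\ge2}\|^2=\sum_{|T|\ge2}\mathbb Eg_T^2.$$

Now fix $X^n$, and let $g$ be a function of a look $Y^n$. For $y\ne\bot$, let $\partial_{t,y}g$ be the value of $g$ with $Y_t$ replaced by $y$, minus its value with $Y_t$ replaced by $\bot$. Put
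$$\lambda(t,y)=\mathbb P[Y_t=y],\qquad c(t,y)=\mathbb E\,\partial_{t,y}g .$$
We regard $\lambda$ as a measure on the pairs $(t,y)$ with $y\ne\bot$. The *$\alpha$-thinning* of a look keeps each unerased symbol independently with probability $\alpha$, and erases it otherwise.

We need three lemmas, proved in Appendices B–D. In them $\epsilon\le\frac12$.

**Lemma 2.** *Let $A\subseteq[n]$, let $S_A$ have any law $P$, and let $\mathsf U$ be the uniform law. Suppose that an observation $\Omega$ determines at most one bet on each letter of $A$. Let $W$ be the expected total weight of the correct bets, and $F$ the expected number of wrong bets. Then*
$$(1-\epsilon)W-F\log(1/\epsilon)\le D(P\|\mathsf U)+I(S_A;\Omega).$$

**Lemma 3.** *Fix $X^n$, and let $Y^n$ be the $\alpha$-thinning of a look $G$. Then $\operatorname{Var}\mathbb E[g|G]\le\alpha\operatorname{Var}g$. If $\alpha\le\frac12$, then also*
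$$\sum_{t,y}\lambda(t,y)\operatorname{Var}\mathbb E[\partial_{t,y}g\,|\,G]\le4\alpha\operatorname{Var}g .$$

**Lemma 4.** *Fix $X^n$. Let $g$ be a $\{0,1\}$-valued function of a look of density $p\le\epsilon$, with mean $q\le\epsilon^9$. Then $\sum\lambda c^2\le2q$, and*
$$\lambda\{c\ge\tfrac34\}\ge q-4\|g^{\ge2}\|^2-O(\epsilon q).$$

Take a code as in Theorem 2, and suppose for a contradiction that every strategy of Eve has total expected gain less than $\epsilon pn$.

Let $\omega=(S^n,X^n)$. A bet is now a triple $b=(i,e,a)$, of weight $|b|=|e|$. Let $g_b(Y^n)$ indicate that B makes the bet $b$, and put $q_b=\mathbb E[g_b|\omega]$. This is a function of $X^n$. Let $W$ and $F$ be as in Lemma 2, for B's bets.

The erasure positions and view labels of a look are independent of $\omega$. At density $\tau$, the remaining data have expected length $\tau\mu n$ bits. Hence
$$I(S^n;\text{a look of density }\tau)\le\tau\mu n .\tag{8}$$
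By Lemma 2, $(1-\epsilon)W-F\log(1/\epsilon)\le p\mu n$. By assumption, $W-F/\epsilon\ge p(\mu-3\epsilon)n$. Together these give
$$F=O(\epsilon^2pn),\qquad W=p\mu n+O(\epsilon pn),\qquad\sum_b\mathbb Eq_b=O(pn).\tag{9}$$

**Step 1: B's bets are not concentrated on predictable letters.** Let $Q_i$ be the sum of $q_b$ over the bets on letter $i$. Given $\omega$, call $i$ *heavy* if $Q_i>2JLp$, and *light* otherwise.

Put $\psi(q)=(q-Lp)^+$ and $\hat q_b=\mathbb E[q_b|Z^n]$. On letter $i$, let Eve choose the bet $b=(i,e,a)$ with probability $\psi(\hat q_b)$, and guess the padding flag of $e$ according to $a$. These probabilities sum to at most one. With the remaining probability she abstains. Such a guess gains at least $\frac18-\frac12\mathbf 1\{b\text{ is wrong}\}$.

By Markov's inequality, $\mathbb P[\max(q_b,\hat q_b)>Lp]\le2\mathbb Eq_b/(Lp)$. Lemma 1 and the Cauchy–Schwarz inequality then give
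$$\mathbb E|\psi(\hat q_b)-\psi(q_b)|\le\Big(\frac p{\tau_0}\mathbb Eq_b\Big)^{1/2}\Big(\frac{2\mathbb Eq_b}{Lp}\Big)^{1/2}=\sqrt2\,\epsilon\,\mathbb Eq_b .$$

On a heavy letter, $\sum_b\psi(q_b)\ge Q_i/2$. By (9), Eve's total gain is thus at least
$$\frac1{16}\,\mathbb E\sum_{i\text{ heavy}}Q_i-\frac F2-O(\epsilon pn).$$
It follows that $\mathbb E\sum_{i\text{ heavy}}Q_i=O(\epsilon pn)$.

Given $\omega$, call a bet *regular* if it is correct and its letter is light. We have shown that
$$\mathbb E\sum_{b\text{ regular}}|b|\,q_b=p\mu n+O(\epsilon pn).\tag{10}$$
By (5), light letters have $Q_i\le\epsilon^9$.

**Step 2: most bets are triggered by single channel uses.** We run the decoder on two overlapping looks and count information, in the spirit of the Katz–Trevisan bound for locally decodable codes [19].

Obtain $\tilde Y^n$ from $Y^n$ by resampling each symbol, given $\omega$, with probability $\frac12$. As in (8),
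$$I(S^n;Y^n,\tilde Y^n)\le\tfrac32p\mu n .$$
Run the decoder on both looks and keep, on each letter, a bet of largest weight. The expected number of wrong bets in the two runs is $2F$. By Lemma 2, the correct bets that are kept have expected weight at most $\frac32p\mu n+O(\epsilon pn)$.

Given $\omega$, let $g_{i,l}$ indicate a regular bet of weight at least $l$ on letter $i$, for $1\le l\le2m$. The sum $\sum_l\max\{g_{i,l}(Y^n),g_{i,l}(\tilde Y^n)\}$ is the larger of the two regular weights on letter $i$. It exceeds the correct weight kept on $i$ only if one of the two bets is wrong, and then by at most $2m$. So
$$\mathbb E\sum_{i,l}\max\{g_{i,l}(Y^n),g_{i,l}(\tilde Y^n)\}\le\tfrac32p\mu n+O(\epsilon pn).\tag{11}$$

On the other hand, for fixed $\omega$ and any $\{0,1\}$-valued $g$ with mean $q$,
$$\mathbb E\max\{g(Y^n),g(\tilde Y^n)\}=2q-\sum_T2^{-|T|}\mathbb Eg_T^2\ \ge\ \tfrac32q-\tfrac12q^2+\tfrac14\|g^{\ge2}\|^2 .$$
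The means of the $g_{i,l}$ are at most $\epsilon^9$, and their expected sum is (10). Comparing with (11) gives $\mathbb E\sum_{i,l}\|g_{i,l}^{\ge2}\|^2=O(\epsilon pn)$.

Views have distinct sizes, so a regular bet $b$ on letter $i$ satisfies $g_b=g_{i,|b|}-g_{i,|b|+1}$. Hence
$$\mathbb E\sum_{b\text{ regular}}\|g_b^{\ge2}\|^2=O(\epsilon pn).$$

Let $c_b(t,y)=\mathbb E[\partial_{t,y}g_b|\omega]$ and $\lambda(t,y)=p\,\nu(y|X_t)$. Call $(t,y,b)$ a *link* if $b$ is regular and $c_b(t,y)\ge\frac34$. Lemma 4 and (10) give
$$\mathbb E\sum_{\text{links }(t,y,b)}\lambda(t,y)\,|b|\ \ge\ p\mu n-O(\epsilon pn).\tag{12}$$

**Step 3: a sparse look finds the links.** Let $G$ be a look of density $p/\epsilon$, conditionally independent of $(S^n,Z^n)$ given $X^n$. Let $\hat c_b(t,y)$ be the average of $\partial_{t,y}g_b$ over the $\epsilon$-thinnings of $G$. It is a function of $G$ alone, and its mean given $\omega$ is $c_b(t,y)$. Lemmas 3 and 4 give
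$$\sum_{t,y}\lambda\,\mathbb E[(\hat c_b-c_b)^2|\omega]\le4\epsilon q_b,\qquad\sum_{t,y}\lambda\,\mathbb P[\hat c_b>\tfrac12\,|\,\omega]\le16q_b .\tag{13}$$

Consider the sets $\{b:\hat c_b(t,y)>\frac12\}$. Each contains at most one bet per letter. Indeed, $\hat c_b(t,y)$ is at most the probability of the bet $b$ on the thinned look with $Y_t$ set to $y$, and these probabilities sum to at most one on each letter.

Delete from all these sets every bet on a letter that occurs in them for more than $\Delta$ values of $t$. Call the resulting sets $\mathcal B(t,y)$. They are functions of $G$.

By (3) and (13), given $\omega$, the expected number of occurrences of a light letter is $O(Q_i/(p\eta))=O(L/\eta)$. Its bets are therefore deleted with conditional probability $O(L/(\eta\Delta))=O(\epsilon)$. By Lemma 4, the links of a regular bet $b$ have $\lambda$-measure at most $4q_b$. By (13), those with $\hat c_b\le\frac12$ have expected measure at most $64\epsilon q_b$. So the links of $b$ with $b\notin\mathcal B(t,y)$ have expected measure $O(\epsilon q_b)$.

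For each $t$ and $e$, let $U_{t,e}$ equal $X_{t,e}$ with probability $1-\eta$ and be uniform otherwise, using fresh randomness. Then
$$\lambda(t,(e,a))=\frac pm\,\mathbb P[U_{t,e}=a|\omega].$$
For the set $\mathcal B(t,(e,U_{t,e}))$, let $W_{t,e}$ be the expected weight of correct bets and $F_{t,e}$ the expected number of wrong bets, both conditional on $G$. From (9), (12), (13) and the preceding paragraph,
$$\sum_{t,e}\mathbb EW_{t,e}\ge m\mu n-O(\epsilon n),\qquad\sum_{t,e}\mathbb EF_{t,e}\le\frac{16mF}p=O(\epsilon^2n).\tag{14}$$

**Step 4: most channel uses nearly attain equality in Lemma 2.** In this step and the next, probabilities and entropies are conditional on a fixed value of $G$, and $\mathbb E$ averages over that value.

Let $A_t$ be the set of letters that occur in some $\mathcal B(t,y)$. Let $\delta_t$ be the divergence of the law of $S_{A_t}$ from the uniform law. Since conditioning reduces entropy,
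$$\delta_t\le\sum_{i\in A_t}\big(\log|\mathcal S|-H(S_i|S^{i-1})\big).$$
Each letter lies in at most $\Delta$ of the sets $A_t$. So by (8) and (5),
$$\sum_t\mathbb E\delta_t\le\Delta\,p\mu n/\epsilon=O(\epsilon n).\tag{15}$$

Define
$$\Gamma_{t,e}=|e|+\delta_t+F_{t,e}\log(1/\epsilon)-(1-\epsilon)W_{t,e}.$$
Lemma 2, with $\Omega=U_{t,e}$, gives $\Gamma_{t,e}\ge|e|-H(U_{t,e})\ge0$. By (14) and (15), $\sum_{t,e}\mathbb E\Gamma_{t,e}=O(\epsilon n)$.

Call $t$ *good* if $\delta_t$ and all $F_{t,e}$ and $\Gamma_{t,e}$ are at most $\sqrt\epsilon$. By Markov's inequality, the number $N_{\rm bad}$ of other channel uses satisfies
$$\mathbb EN_{\rm bad}=O(\sqrt\epsilon\,n).\tag{16}$$

**Step 5: good channel uses carry uncoded wire bits.** Let $t$ be good, fix a view $e$, and write $U=U_{t,e}$. Then $H(U)\ge|e|-\sqrt\epsilon$ and $W_{t,e}\ge|e|-\sqrt\epsilon$. By Pinsker's inequality, $U$ and $S_{A_t}$ are each within $O(\epsilon^{1/4})$ of uniform in total variation.

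Let $l_a$ be the total weight of $\mathcal B(t,(e,a))$, and let $E_a$ be the event that all its bets are correct. Then
$$\mathbb P[E_a]=2^{-l_a}+O(\epsilon^{1/4}),\qquad \mathbb P[U=a]=2^{-|e|}+O(\epsilon^{1/4}),\qquad\mathbb P[U=a,\,E_a^c]\le\sqrt\epsilon .\tag{17}$$
Since $l_a$ is an integer, this forces $l_a\le|e|$ when $\epsilon$ is small. Also
$$\sum_a\mathbb P[U=a]\,l_a\ge W_{t,e}\ge|e|-\sqrt\epsilon,$$
so $l_a=|e|$ for every $a$. Any two bets weigh at least $2m>|e|$ together, and sizes are distinct. Hence $\mathcal B(t,(e,a))$ consists of a single bet, whose view is $e$.

Now (17) gives $\mathbb P[E_a,\,U\ne a]=O(\epsilon^{1/4})$. Thus $\mathbb P[E_a\cap E_{a'}]=O(\epsilon^{1/4})$ for $a\ne a'$. Under the uniform law this intersection is either empty or has probability at least $2^{-2|e|}$. For small $\epsilon$ it is therefore empty. So all these bets concern the same letter $i_e$ and assert different values. Consequently there is a bijection $\Pi_e$ of $\{0,1\}^{|e|}$ with
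$$\mathbb P[X_{t,e}\ne\Pi_e(S_{i_e,e})]\le\sqrt\epsilon+\eta .\tag{18}$$

Consider the neighboring views $e=(j,u-1)$ and $e'=(j,u)$. Both contain the bit $X_t[j,u]$. By (18), except with probability $O(\sqrt\epsilon)$, this bit equals both a balanced function of $S_{i_e,e}$ and a balanced function of $S_{i_{e'},e'}$.

Under the uniform law these two functions disagree with probability $O(\epsilon^{1/4})$. They involve at most $4m$ bits, so for small $\epsilon$ they are identical. Being nonconstant, they must share a source bit. Hence $i_e=i_{e'}$. The only shared bit is then wire $u$ of that letter, and both functions equal this bit or its complement.

Going around the cycle of wires, we obtain a letter $\phi_j(t)\in A_t$ for each port, and bits $o_{t,j,u}$, such that
$$\mathbb P\big[X_t[j,u]\ne S_{\phi_j(t)}[u]\oplus o_{t,j,u}\big]=O(\sqrt\epsilon)\qquad\text{for all }j,u.\tag{19}$$
The set of good $t$, the letters $\phi_j(t)$ and the bits $o_{t,j,u}$ are all determined by $G$.

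**Step 6: the attack.** Fix $G$. Call letter $i$ *repeated* if $\phi_j(t)=\phi_j(t')=i$ for some port $j$ and distinct good $t,t'$. Let $N_{\rm rep}$ be the number of repeated letters.

Let $\mathcal T$ be the set of good $t$ for which no $\phi_j(t)$ is repeated. At most $N_{\rm bad}+\Delta N_{\rm rep}$ channel uses lie outside $\mathcal T$. Each $\phi_j$ is injective on $\mathcal T$. Extend these restrictions to permutations of $[n]$. The action of the resulting permutation code has at least $\beta n$ rejected points.

If $i$ satisfies a pattern, Section IV shows how its flag is computed under that permutation code, when the coins are favorable. The computation reads at most $r$ channel uses, and the index of each is a bijective function of $i$.

Call $i$ *exposed* if it is repeated, or if it satisfies a pattern whose computation reads only uses in $\mathcal T$. Let $C$ be $r$ times the number of patterns. The number $N_{\rm exp}$ of exposed letters satisfies
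$$N_{\rm exp}\ge N_{\rm rep},\qquad N_{\rm exp}\ge\beta n-C(N_{\rm bad}+\Delta N_{\rm rep}).$$
By (16), for small $\epsilon$,
$$\mathbb EN_{\rm exp}\ge\frac{\beta n}{2(1+C\Delta)} .$$

Consider an observer who knows $(G,Z''^{\,n})$. For each exposed letter he selects a flag using $G$ alone. It is the corresponding port flag if the letter is repeated, and the corresponding pattern flag otherwise.

The coins are independent of $(\omega,G)$, and they are favorable with probability at least $2^{-r}$. For a repeated letter, this means that the port gadget shows its first wire at $t$ and its second at $t'$. When the coins are favorable, the observer adds the relevant outputs, removes the offsets $o_{t,j,u}$, and guesses the flag. In all other cases he abstains.

At most $2r$ channel bits enter the sum. By (19), the guess is wrong with conditional probability $O(\sqrt\epsilon)\le\frac18$, so it gains at least $\frac1{16}$ in expectation. The observer's expected gain per letter is therefore at least
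$$c_0=\frac{2^{-r}\beta}{32(1+C\Delta)},$$
which does not depend on $p$.

Finally, Eve imitates this observer. For each letter and each possible decision, including abstention, let $q$ be the probability of that decision given $(X^n,Z''^{\,n})$. Further conditioning on $S^n$ does not change $q$. Eve takes the decision with probability $\hat q=\mathbb E[q|Z^n]$.

By Lemma 1, $\mathbb E|q-\hat q|\le\sqrt{p/(\epsilon\tau_0)}$. There are $O(1)$ decisions per letter and the gains are bounded. So her expected gain per letter is at least
$$c_0-O\big(\sqrt{p/(\epsilon\tau_0)}\big).$$
For small $p$ this exceeds $\epsilon p$, a contradiction. ∎

## Appendix B. Proof of Lemma 2

For a bet $b$, put $\xi_b=\epsilon+(1-\epsilon)2^{|b|}\mathbf 1\{b\text{ is correct}\}$. Under $\mathsf U$ these variables have mean one, and those on distinct letters are independent. For each value of $\Omega$, the Donsker–Varadhan inequality gives
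$$\mathbb E\Big[\sum_b\log\xi_b\,\Big|\,\Omega\Big]\le D(P_{S_A|\Omega}\|\mathsf U),$$
where the sum is over the bets made. A wrong bet contributes $-\log(1/\epsilon)$. A correct bet contributes at least $|b|+\log(1-\epsilon)\ge|b|-2\epsilon\ge(1-\epsilon)|b|$. The right side has mean $D(P\|\mathsf U)+I(S_A;\Omega)$. ∎

## Appendix C. Proofs of Lemmas 3 and 1

*Proof of Lemma 3.* Let $G$ have density $\tau'$, and put $\tau=\alpha\tau'$. Let $f$ be a function of one symbol $Y_t$, shifted so that $f(\bot)=0$. Write $\nu(f)$ for its mean under $\nu(\cdot|X_t)$. Then
$$\operatorname{Var}f(Y_t)=\tau\nu(f^2)-\tau^2\nu(f)^2\ge(1-\tau)\sum_y\lambda(t,y)f(y)^2 .\tag{20}$$
Also $\mathbb E[f(Y_t)|G_t]=\alpha f(G_t)$, and its variance is
$$\alpha\big(\tau\nu(f^2)-\tau\tau'\nu(f)^2\big)\le\alpha\operatorname{Var}f(Y_t).$$

Conditional expectation given $G$ is the tensor product of these one-symbol maps. It therefore preserves the orthogonal decomposition, and multiplies the squared norm of the component on $T$ by at most $\alpha^{|T|}$. This proves the first claim.

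For $T\ni t$, the component of $\partial_{t,y}g$ on $T\setminus\{t\}$ is $\partial_{t,y}g_T$. Since $\tau\le\alpha\le\frac12$, (20) gives
$$\sum_y\lambda(t,y)\,\mathbb E(\partial_{t,y}g_T)^2\le2\,\mathbb Eg_T^2.$$
The sum in the second claim is thus at most
$$2\sum_{|T|\ge2}|T|\,\alpha^{|T|-1}\,\mathbb Eg_T^2\le4\alpha\operatorname{Var}g .\qquad∎$$

*Proof of Lemma 1.* We use the $\chi^2$ form of the less noisy order [20], [21].

Consider one channel use with any input law, and let $a:\mathcal X\to\mathbb R$ have sum zero. The transition matrix $\mathsf T$ of $Z'$ is a tensor power of a binary symmetric channel, with least singular value $\rho^{\log|\mathcal X|}$. For a look $G$ of density at most $\tau_0$, the erasure contributes nothing to the left side below, and (3) gives
$$\sum_y\frac{\big(\sum_xa(x)P_{G|X}(y|x)\big)^2}{P_G(y)}\le\frac{\tau_0m|\mathcal X|}{\eta}\|a\|_1^2\le\rho^{2\log|\mathcal X|}\|a\|_2^2\le\sum_z\frac{(\mathsf Ta)(z)^2}{P_{Z'}(z)} .\tag{21}$$

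The two ends of (21) are, up to a common positive factor, the negated second derivatives of $H(G)$ and $H(Z')$ in the direction $a$. So $H(Z')-H(G)$ is concave in the input law, and $I(U;Z')\ge I(U;G)$ whenever $U\to X\to(G,Z')$. For real $U$, taking $a(x)=\mathbb E[(U-\mathbb EU)\mathbf 1\{X=x\}]$ in (21) gives
$$\operatorname{Var}\mathbb E[U|G]\le\operatorname{Var}\mathbb E[U|Z'].$$

Both comparisons extend to $n$ uses. Replace $G_t$ by $Z'_t$ for one $t$ at a time, conditioning on all other outputs; this conditioning only changes the joint law of $(U,X_t)$. We may also condition on $Z''^{\,n}$ throughout. In particular, Eve's channel is less noisy than B's.

For the second claim, realize $G$ as the $(\tau/\tau_0)$-thinning of a look $G^+$ of density $\tau_0$. Given $(X^n,Z''^{\,n})$, the estimate $\mathbb E[g|G^+,Z''^{\,n}]$ has mean $q$. By Lemma 3 its conditional variance is at most $(\tau/\tau_0)q$. So $q$ can be estimated from $(G^+,Z''^{\,n})$ with mean square error at most $(\tau/\tau_0)\mathbb Eq$. By the comparison above with $U=q$, the same holds for $(Z'^{\,n},Z''^{\,n})$. ∎

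## Appendix D. Proof of Lemma 4

This is a statement of Friedgut–Kalai–Naor type [22] for functions of small mean. We give a direct proof.

Put $c(t,\bot)=0$. The first-order component $g_{\{t\}}$ equals $c(t,Y_t)$ minus its mean. By (20),
$$q-q^2-\|g^{\ge2}\|^2\le\sum\lambda c^2\le2q .\tag{22}$$
Also $-\epsilon^2\le-2q\le c\le1$, because $\mathbb E[g|Y_t=\bot]\le2q$. Call $(t,y)$ *large* if $c(t,y)>\epsilon^2$, and *small* otherwise.

Let $c'$ equal $c$ on small pairs and $0$ elsewhere, and put
$$\Phi=\sum_t\big(c'(t,Y_t)-\mathbb Ec'(t,Y_t)\big).$$
The summands are independent and bounded by $2\epsilon^2$, and their variances sum to at most $2q$. Hence $\mathbb E\Phi^4\le12q^2+8\epsilon^4q$. Hölder's inequality gives
$$\mathbb E[g\Phi]\le q^{3/4}(\mathbb E\Phi^4)^{1/4}=O(\epsilon q).$$
On the other hand,
$$\mathbb E[g\Phi]=\sum_t\operatorname{Cov}\big(c(t,Y_t),c'(t,Y_t)\big)\ge\sum_{\rm small}\lambda c^2-p\sum\lambda c^2 .$$
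Therefore $\sum_{\rm small}\lambda c^2=O(\epsilon q)$, and (22) yields
$$\sum_{\rm large}\lambda c^2\ge q-\|g^{\ge2}\|^2-O(\epsilon q).\tag{23}$$

By (22), the large pairs have measure at most $2q/\epsilon^4$. Let $\Lambda$ count the $t$ for which $(t,Y_t)$ is large. Since $c(t,y)\le\mathbb E[g|Y_t=y]$,
$$\sum_{\rm large}\lambda c\le\mathbb E[g\Lambda]\le q+\mathbb E[\Lambda(\Lambda-1)]\le q+\frac{4q^2}{\epsilon^8}\le q+4\epsilon q .\tag{24}$$

Finally, $\mathbf 1\{c\ge\frac34\}\ge4c^2-3c$ for $c\in[0,1]$. Summing this over the large pairs with weights $\lambda$, and using (23) and (24), proves the lemma. ∎
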